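# Unambiguous Tree Automata and Faster Satisfiability and Model Checking for VLDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We translate every formula of Visibly Linear Dynamic Logic (VLDL) of size $n$ over a fixed alphabet into an unambiguous Büchi tree automaton with $O(2^{n^2})$ states, regardless of the stack alphabets of its guards. Over an eight-letter alphabet, $2^{n^2-O(n)}$ states are necessary, even for ambiguous automata.

Furthermore, for every $\varepsilon>0$ we solve satisfiability and model checking in time $2^{(1+\varepsilon)n^2}$ times a polynomial in the input length. A quadratic exponent is unconditionally necessary, and under the Strong Exponential Time Hypothesis $1+\varepsilon$ cannot be replaced by $1-\varepsilon$. These lower bounds on time hold over a fixed alphabet for model checking, and with the alphabet as part of the input for satisfiability.

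## 1 Introduction

Visibly Linear Dynamic Logic (VLDL) [21] specifies properties of recursive programs by temporal operators that are guarded by visibly pushdown automata [1]. Its satisfiability and model checking problems are ExpTime-complete [21]. Weinert [20] reduced both problems to the emptiness of Büchi tree automata. His main theorem provides, for each formula, a nondeterministic automaton of exponential size that recognizes the tree encodings of its models.

These results leave the exponent open. The size bound in [20] is written $O(2^n)$, where $n$ is the size of the formula. The proof, however, applies an exponential construction to an alternating automaton with $O(n^2\gamma)$ states, where $\gamma$ bounds the number of stack symbols of a guard. The resulting bound is thus $2^{O(n^2\gamma)}$, and we will see that no construction achieves $O(2^n)$ literally.

In this work we show that the correct exponent is $n^2$, up to an additive linear term, and that unambiguous automata attain it. Our automaton guesses the truth values of all subformulas and verifies them with a single binary relation on the states of the guards, called a summary.

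A small state space does not by itself give an equally fast algorithm. A transition at a matched call combines two summaries, and there are about $2^{2n^2}$ pairs of them. The technical core of this work removes this squaring: composition of relations on an $m$-element set can be expressed by $O(2^{(1+\varepsilon)m^2})$ Horn clauses, which is almost linear in the number of relations.

**Related Work.** Weinert and Zimmermann [21] translate VLDL into the alternating jumping automata of Bozzelli [5]. They state a quadratic bound for this step, which leads to $2^{O(n^2)}$ with an unspecified constant. Neither their construction nor that of [20] provides unambiguity.

Summaries go back to the determinization of visibly pushdown automata [6, 1]. On finite words, determinization [2], complementation and disambiguation [17] of these automata cost $2^{\Theta(n^2)}$ states, and the cost of determinization is known exactly [15]. Our lower bound on states adapts this line of argument to tree encodings. Summaries are also the basis of inclusion tests that use antichains [7] or Ramsey's theorem [11].

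In the absence of a stack, Bustan, Rubin and Vardi [8] label each position of a word with the exact set of states of a weak alternating automaton that accept from it. Li, Schewe and Vardi [13] verify such labels unambiguously by means of preorders. We use the same kind of labels and verify them by breakpoints in the style of Miyano and Hayashi [16], which summaries allow us to place deterministically.

Our treatment of composition is inspired by the count of maximal triangle-free graphs due to Balogh and Petříčková [3]. From there we take the idea of fixing a template together with a small set of exceptional edges. Bansal and Williams [4] used regularity lemmas to speed up a single Boolean matrix product, whereas we multiply entire families of matrices. Our lower bounds on time use two familiar devices: grouping variables [14], and combining alternating machines with the time hierarchy theorem [18].

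**Our Contributions.** Section 3 characterizes the truth values of subformulas along a word in terms of summaries. In Section 4 we derive an unambiguous tree automaton with at most $(|\Sigma_r|+1)2^{n^2}$ states, where $\Sigma_r$ is the set of return letters (Theorem 1).

In Section 5 we solve satisfiability and model checking in time $2^{(1+\varepsilon)n^2}$ up to a polynomial factor (Theorem 2).

Section 6 contains the lower bounds on states (Theorem 3) and on time (Theorem 4). Only the leading constant in the exponent of the time bound depends on an unproved hypothesis. For satisfiability, the time bounds use $O(\log n)$ atomic propositions.

## 2 Preliminaries

For relations $R,R'\subseteq Q\times Q$, we write $RR'$ for their composition, with $R$ applied first, and $I$ for the identity. For $Y\subseteq Q$, let $RY=\{p\mid (p,q)\in R\text{ for some }q\in Y\}$.

Running times refer to deterministic random access machines with logarithmic cost. An input lists its alphabet and all transitions explicitly, and $L$ denotes its length.

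### 2.1 Visibly Pushdown Languages

A pushdown alphabet $\Sigma$ is partitioned into calls $\Sigma_c$, returns $\Sigma_r$ and local actions $\Sigma_l$. A *visibly pushdown system* (VPS) $\mathcal S$ has finitely many states, an initial state, and a stack alphabet with a bottom symbol $\bot$. It has three types of transitions:

- on a call, it pushes a symbol other than $\bot$;
- on a return, it pops a specified symbol, where $\bot$ is read but never removed;
- on a local action, it ignores the stack.

We write $|\mathcal S|$ for the number of states. The set $\mathit{traces}(\mathcal S)$ consists of the infinite words that have a run from the initial state and the stack $\bot$.

*Balanced* words are generated by $w::=\epsilon\mid lw\mid cwrw$ with $l\in\Sigma_l$, $c\in\Sigma_c$, $r\in\Sigma_r$. If a factor $cwr$ with balanced $w$ starts at position $k$ of a word, then this call and this return are *matched*, and $cwr$ is the *piece* at $k$. Otherwise, the piece at $k$ is the single letter at $k$. Let $k^+$ be the position following that piece. The positions $0,0^+,0^{++},\dots$ and their pieces are called *top-level*. Since matched pairs are well nested, the following hold.

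- **(P1)** The sequence $k,k^+,k^{++},\dots$ contains every top-level position $k'\ge k$.
- **(P2)** A sequence of single letters and words $cwr$ with balanced $w$ is the sequence of top-level pieces of its concatenation if and only if no single return occurs after a single call.

### 2.2 Visibly Linear Dynamic Logic

Let $\Sigma=2^P$ be a pushdown alphabet. Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\mathfrak A\rangle\varphi\mid[\mathfrak A]\varphi ,$$
where $p\in P$. The *guard* $\mathfrak A$ is a VPS with a set of final states and a formula $t(q)$, the test, for every state $q$. Tests count as subformulas, and the subformula relation is acyclic.

We have $(\alpha,k)\models\langle\mathfrak A\rangle\varphi$ if, for some $k'\ge k$ with $(\alpha,k')\models\varphi$, the guard has a run on $\alpha_k\cdots\alpha_{k'-1}$ whose states $q_k,\dots,q_{k'}$ satisfy $(\alpha,j)\models t(q_j)$ for all $j$. The run must start in the initial state with stack $\bot$ and end in a final state. The formula $[\mathfrak A]\varphi$ means $\neg\langle\mathfrak A\rangle\neg\varphi$, and the other cases are as usual. Let $\mathcal L(\varphi)=\{\alpha\in\Sigma^\omega\mid(\alpha,0)\models\varphi\}$.

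The size $|\varphi|$ is the number of distinct subformulas plus, for each modal subformula, the number of states of its guard. Stack symbols are not counted. Satisfiability asks whether $\mathcal L(\varphi)\neq\emptyset$. Model checking asks whether $\mathit{traces}(\mathcal S)\subseteq\mathcal L(\varphi)$.

### 2.3 Tree Automata and Stack Trees

A tree automaton runs on infinite labeled binary trees from a single initial state. A transition $(s,a,s_0,s_1)$ reads the label $a$ in state $s$ and sends $s_0$ to the left child and $s_1$ to the right child. Under Büchi acceptance, a run is accepting if each branch carries infinitely many accepting states. The automaton is *unambiguous* if no tree has two accepting runs.

We use the encoding of [20], a variant of that in [1]. Write $a(t_0,t_1)$ for the tree with root label $a$, left subtree $t_0$ and right subtree $t_1$. The *stack tree* $\mathrm{st}(\epsilon)$ is labeled everywhere with a blank $\square$. For finite or infinite $\beta$, let
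$$
\begin{aligned}
\mathrm{st}(cwr\beta)&=c(\mathrm{st}(r\beta),\mathrm{st}(w)) &&\text{if $w$ is balanced},\\
\mathrm{st}(c\beta)&=c(\mathrm{st}(\epsilon),\mathrm{st}(\beta)) &&\text{if the call $c$ is unmatched},\\
\mathrm{st}(a\beta)&=a(\mathrm{st}(\beta),\mathrm{st}(\epsilon)) &&\text{if }a\in\Sigma_l\cup\Sigma_r .
\end{aligned}
$$

## 3 Annotated Words

In this section we label words with enough information to evaluate all subformulas, and we characterize the correct labeling.

Fix a formula $\varphi$. Let $Q$ consist of a disjoint copy of the guard's states for each modal subformula, together with a new state $\top$. Put $m=|Q|$ and $\mathcal X=\{X\subseteq Q\mid\top\in X\}$. The *goal* of $\langle\mathfrak A\rangle\psi$ is $\psi$, and that of $[\mathfrak A]\psi$ is $\neg\psi$.

An *annotation* of a word assigns a set $X_k\in\mathcal X$ to each position $k$. In the *canonical* annotation of $\alpha\in\Sigma^\omega$, a state $q\ne\top$ belongs to $X_k$ if and only if its guard has a run from $(q,\bot)$ at position $k$ that passes all tests and ends in a final state at a position satisfying the goal.

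We evaluate subformulas on pairs $(a,X)\in\Sigma\times\mathcal X$ as follows. Propositions are read from $a$, and Boolean connectives are interpreted as usual. A diamond formula holds if the initial state of its guard is in $X$, and a box formula holds if it is not. For the canonical annotation this gives the actual truth values.

We now merge all guards into one VPS $\mathcal G$ with state set $Q$ over the alphabet $\Sigma\times\mathcal X$. On the letter $(a,X)$ it has the following transitions.

- A state $q\neq\top$ with $(a,X)\models t(q)$ has all the $a$-transitions that it has in its guard.
- If such a state is final and $(a,X)$ satisfies the goal, it may also move to $\top$.
- The state $\top$ moves to $\top$.

Moves to $\top$ push a fresh symbol on a call and may pop any symbol on a return.

The *summary* of a finite annotated word $u$ is
$$[\![u]\!]=\{(p,q)\mid\mathcal G\text{ has a run on $u$ from $(p,\bot)$ that ends in state }q\}.$$
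We have
$$[\![uv]\!]=[\![u]\!]\,[\![v]\!]\quad\text{if $u$ has no unmatched call or $v$ has no unmatched return.}\tag{1}$$
Indeed, in the first case the stack after $u$ is $\bot$, and in the second case $v$ never inspects that stack. In particular, (1) applies to a piece and any factor that directly follows it.

Let $u_k$ be the annotated piece at position $k$. An annotation is *consistent* if
$$X_k=[\![u_k]\!]X_{k^+}\quad\text{for all }k.\tag{2}$$
Given an annotation of an infinite word, let $\widehat X_k$ be the set of states $p$ such that $\mathcal G$ can reach $\top$ from $(p,\bot)$ at position $k$. The annotation is *live* if $X_k\subseteq\widehat X_k$ for infinitely many top-level positions $k$.

**Lemma 1.** *For an annotation of an infinite word, the following are equivalent: (a) it is canonical; (b) $X_k=\widehat X_k$ for all $k$; (c) it is consistent and live.*

*Proof.* Let $\psi$ be a modal subformula. Suppose the annotation is canonical, at all positions, on the guards of all proper modal subformulas of $\psi$. Then $\mathcal G$ evaluates the tests and the goal of $\psi$ correctly, so the sets $\widehat X_k$ are canonical on the guard of $\psi$. This proves that (a) implies (b). By induction on subformulas, it also proves that (b) implies (a).

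A run that reaches $\top$ can always be continued in $\top$. Hence (1) yields, for every annotation,
$$\widehat X_k=[\![u_k]\!]\widehat X_{k^+}.\tag{3}$$
Thus (b) implies (c).

Now assume (c). For $k'$ in the sequence $k,k^+,\dots$, let $R_{k,k'}$ be the summary of the factor from $k$ to $k'-1$. By (1), (2) and (3),
$$X_k=R_{k,k'}X_{k'}\qquad\text{and}\qquad\widehat X_k=R_{k,k'}\widehat X_{k'}.$$
Every state of $\widehat X_k$ lies in $R_{k,k'}\{\top\}$ for large $k'$, and $\top\in X_{k'}$. Hence $\widehat X_k\subseteq X_k$ for all $k$. By liveness, equality holds at infinitely many top-level positions. By (P1), the sequence starting at any $k$ meets such a position $k'$, and the two displayed equations give $X_k=\widehat X_k$. ∎

It remains to express consistency piece by piece. A finite annotated word $u$ is *consistent with exit* $Y\in\mathcal X$ if (2) holds within $u$ when we put $X_{|u|}=Y$. Its first set is then $[\![u]\!]Y$. A word is consistent if and only if each top-level piece is consistent with the set following it as exit.

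For balanced $w$, the summary of $(c,X)w(r,Z)$ is $\mathrm{wrap}(c,X,[\![w]\!],r,Z)$. Here $\mathrm{wrap}(c,X,R,r,Z)$ contains $(p,q)$ if, for some $(p',q')\in R$, a transition of $\mathcal G$ from $p$ to $p'$ on $(c,X)$ pushes a symbol that a transition from $q'$ to $q$ on $(r,Z)$ pops.

Consider a triple $(X,E,X')$ with $X,X'\in\mathcal X$ and $X=EX'$. We call it

- a *step for* $a\in\Sigma$ if $E=[\![(a,X)]\!]$, and
- a *step for* $(c,R,Z,r)$ if $E=\mathrm{wrap}(c,X,R,r,Z)$ and $Z=[\![(r,Z)]\!]X'$.

Unfolding (2) gives the following two facts.

- **(S1)** The letter $(a,X)$ has summary $E$ and is consistent with exit $X'$ if and only if $(X,E,X')$ is a step for $a$.
- **(S2)** The piece $(c,X)w(r,Z)$ has summary $E$ and is consistent with exit $X'$ if and only if $w$ is consistent with exit $Z$ and $(X,E,X')$ is a step for $(c,[\![w]\!],Z,r)$.

## 4 Translating VLDL into Unambiguous Tree Automata

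In this section we construct a tree automaton that guesses an annotation and checks condition (c) of Lemma 1.

**Theorem 1.** *For every VLDL formula $\varphi$ of size $n\ge2$, one can construct an unambiguous Büchi tree automaton that recognizes $\mathrm{st}(\mathcal L(\varphi))$ and has at most $(|\Sigma_r|+1)\,2^{n^2}$ states.*

We first define the automaton without its initial state. It has a sink $q_\square$ and three further kinds of states, where $R\subseteq Q\times Q$ and $X,Y\in\mathcal X$.

- An *inner* state $s=(R,Y)$ expects a balanced word with summary $R$ and exit $Y$. We put $\mathrm{set}(s)=RY$.
- An *outer* state $s=(R,X,b)$ is used at top-level positions. It stores the summary $R$ since the last breakpoint and a bit $b$ that records whether an unmatched call has occurred. We put $\mathrm{set}(s)=X$.
- A *waiting* state $\langle r,s\rangle$ consists of a return $r$ and an inner or outer state $s$.

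The accepting states are $q_\square$ and the outer states $(R,X,b)$ with $RX\subseteq R\{\top\}$.

For inner states, write $s\Rightarrow_E s'$ if $s=(ER',Y)$ and $s'=(R',Y)$ for some $R',Y$. For outer states $s=(R,X,b)$ and $s'=(R',X',b')$, write $s\Rightarrow_E s'$ if either $s$ is accepting and $R'=E$, or $s$ is not accepting and $R'=RE$.

Whenever $s\Rightarrow_E s'$, put $\tau=(\mathrm{set}(s),E,\mathrm{set}(s'))$ and include the following transitions. For outer states we require $b'=b$ unless stated otherwise.

- **Local actions.** $(s,l,s',q_\square)$, if $\tau$ is a step for $l$.
- **Unmatched returns.** $(s,r,s',q_\square)$, if $\tau$ is a step for $r$ and $s$ is outer with $b=0$.
- **Unmatched calls.** $(s,c,q_\square,s')$, if $\tau$ is a step for $c$, the state $s$ is outer, and $b'=1$. Here $b$ is arbitrary.
- **Matched calls.** $(s,c,\langle r,s'\rangle,(M,Z))$, if $\tau$ is a step for $(c,M,Z,r)$.

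Finally, we include all transitions $(\langle r,s\rangle,r,s,q_\square)$ and $((I,Y),\square,q_\square,q_\square)$, as well as $(q_\square,\square,q_\square,q_\square)$.

A run induces an annotation. A node in an inner or outer state $s$ receives $\mathrm{set}(s)$, and a matched return receives the set $Z$ chosen at its call.

**Lemma 2.** *From an inner state $(R,Y)$, only trees $\mathrm{st}(w)$ with balanced $w$ are accepted. The accepting runs on $\mathrm{st}(w)$ correspond bijectively to the annotations of $w$ that have summary $R$ and are consistent with exit $Y$.*

*Proof.* No outer state is reachable, so every branch of an accepting run reaches the sink. By König's lemma, the tree has finitely many non-blank nodes. We argue by induction on their number.

A tree with a blank root is accepted exactly if it is $\mathrm{st}(\epsilon)$ and $R=I$, and then the run is unique. Otherwise the root transition reads a local action or a matched call. The induction hypothesis applies to the subtree assigned to $s'$ and, for a call, to the subtree assigned to $(M,Z)$. So the tree encodes a balanced word. By (S1), (S2) and (1), the induced annotation has summary $ER'=R$ and is consistent with exit $Y$.

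Conversely, take such an annotation. It determines $s'$ through the summary of the word after the first piece. If that piece starts with a call, it also determines $M$, $Z$ and $r$. By (S1) and (S2), these data form a transition. By induction, this transition extends to exactly one accepting run that induces the annotation. ∎

**Lemma 3.** *From the outer states $(I,X,0)$, only trees $\mathrm{st}(\alpha)$ with $\alpha\in\Sigma^\omega$ are accepted. For each $\alpha$, exactly one accepting run on $\mathrm{st}(\alpha)$ starts in a state of this form, and it induces the canonical annotation.*

*Proof.* An outer state cannot read $\square$. It passes control to exactly one further outer state, possibly through a waiting state. By Lemma 2, an accepting run therefore reads an infinite sequence of single letters and pieces $cwr$. The bit $b$ ensures that no single return occurs after a single call. By (P2), the tree is $\mathrm{st}(\alpha)$ for the concatenation $\alpha$. By Lemma 2, (S1) and (S2), the induced annotation is consistent.

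Conversely, a consistent annotation is induced by exactly one run that starts in $(I,X_0,0)$ and is accepting below all inner states. The inner parts are unique by Lemma 2, and the components $R$ and $b$ of the outer states evolve deterministically. This run is accepting if and only if infinitely many of its outer states are accepting.

Let $k>0$ be a top-level position. Let $h$ be the last earlier top-level position with an accepting state, or $0$ if there is none. The relation stored at $k$ is the summary $R_{h,k}$, and consistency gives $R_{h,k}X_k=X_h$. Hence the state at $k$ is accepting if and only if
$$X_h\subseteq R_{h,k}\{\top\}.\tag{4}$$
If this happens infinitely often, the annotation is live, and so it is canonical by Lemma 1. If the annotation is canonical, then $X_h=\widehat X_h$. Since $X_h$ is finite, (4) then holds for all sufficiently large $k$. Thus another accepting state always follows. ∎

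*Proof of Theorem 1.* Add a fresh initial state. On a letter $a\in\Sigma$, it has the transitions of all states $(I,X,0)$ with $(a,X)\models\varphi$. By Lemma 3, the resulting automaton is unambiguous and recognizes $\mathrm{st}(\mathcal L(\varphi))$.

If $\varphi$ has a modal subformula, then it also has an atomic one, so its guards have at most $n-2$ states in total. Otherwise $m=1$. In both cases $m\le n-1$, and thus $m^2+m\le n^2-n$. The number of states is at most
$$3\,(|\Sigma_r|+1)\,2^{n^2-n}+2\le(|\Sigma_r|+1)\,2^{n^2}.\qquad∎$$

## 5 Reducing VLDL Satisfiability and Model Checking to Horn Clauses

The transitions at matched calls range over two independent relations. In this section we decide satisfiability and model checking without listing all these pairs.

**Theorem 2.** *For every $\varepsilon>0$, satisfiability and model checking for VLDL formulas of size $n$ can be decided in time $O(2^{(1+\varepsilon)n^2})\cdot L^{O(1)}$, where $L$ is the input length.*

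We split the proof into two parts. Lemmas 4 to 6 give a small Horn system for composing relations. We then use this system to compute the summaries of all consistent words.

In the first part, all relations are on $[m]=\{1,\dots,m\}$, and we view them as Boolean matrices. A *sketch* is a quadruple $(U,V,S,T)$ of relations. A pair $(A,B)$ *fits* the sketch if
$$S\subseteq A\subseteq U\cup S,\qquad T\subseteq B\subseteq V\cup T,\qquad AB\cap UV\subseteq ST.$$

**Lemma 4.** *For every $\varepsilon>0$ and all sufficiently large $m$, there is a family of at most $2^{\varepsilon m^2}$ sketches such that every pair $(A,B)$ fits one of them. The family can be listed in time $2^{\varepsilon m^2}m^{O(1)}$.*

*Proof.* We use Szemerédi's regularity lemma [19]. A pair $(W,W')$ of disjoint vertex sets is $\eta$-regular if, for all subsets of sizes at least $\eta|W|$ and $\eta|W'|$, the edge density between the subsets is within $\eta$ of that between $W$ and $W'$. The lemma provides, for every $\eta>0$, a number $K$ with the following property. Every graph with at least $K$ vertices has a partition into $g$ classes, $1/\eta\le g\le K$, whose sizes differ by at most one and in which all but $\eta g^2$ pairs of classes are $\eta$-regular.

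Given $(A,B)$, apply it to the graph on $[m]\times\{1,2,3\}$ that joins $(i,1)$ to $(k,2)$ for $(i,k)\in A$, and $(k,2)$ to $(j,3)$ for $(k,j)\in B$. With $N=3m$, each class has between $N/(2g)$ and $2N/g$ vertices. Call a pair of distinct classes *good* if it is $\eta$-regular and has density at least $2\eta$. Let $(i,k)\in U$ if the classes of $(i,1)$ and $(k,2)$ form a good pair. Let $(k,j)\in V$ if those of $(k,2)$ and $(j,3)$ do.

At most $2\eta N^2$ edges lie inside classes, at most $4\eta N^2$ in irregular pairs, and at most $\eta N^2$ in pairs of density below $2\eta$. Therefore
$$|A\setminus U|+|B\setminus V|\le63\eta m^2 .$$

Let $(W_1,W_2)$ and $(W_2,W_3)$ be good. By regularity, all but $\eta|W_1|$ vertices of $W_1$ have at least $\eta|W_2|$ neighbors in $W_2$. For each such neighborhood, all but $\eta|W_3|$ vertices of $W_3$ are adjacent to at least an $\eta$-fraction of it. So all but $2\eta|W_1||W_3|$ pairs in $W_1\times W_3$ have at least $\eta^2|W_2|\ge\eta^2m/K$ common neighbors.

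Call $k$ a *witness* for $(i,j)$ if $(i,k)\in A$ and $(k,j)\in B$. Witnesses correspond exactly to common neighbors of $(i,1)$ and $(j,3)$. Call $(i,j)$ *rich* if it has at least $\eta^2m/K$ witnesses. Summing over the ordered pairs $(W_1,W_3)$ that admit a class $W_2$ as above, we find that at most $2\eta N^2=18\eta m^2$ elements of $UV$ are not rich.

A sample of $\lceil 3K\eta^{-2}\ln m\rceil$ independent random elements of $[m]$ misses all witnesses of a given rich pair with probability at most $m^{-3}$. Hence some set $H$ of at most this size contains a witness for every rich pair. Start with
$$S=(A\setminus U)\cup\bigl(A\cap([m]\times H)\bigr),\qquad T=(B\setminus V)\cup\bigl(B\cap(H\times[m])\bigr).$$
For each $(i,j)\in AB\cap UV$ that is not rich, choose a witness $k$, and add $(i,k)$ to $S$ and $(k,j)$ to $T$. Then $(A,B)$ fits $(U,V,S,T)$. For large $m$ we have $|S|,|T|\le81\eta m^2+|H|m\le82\eta m^2$.

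The relations $U$ and $V$ are determined by the partition and the set of good pairs, which leaves at most $K^{3m}2^{K^2}$ possibilities. If $82\eta\le1/2$, there are at most $2^{2h(82\eta)m^2}$ possibilities for $(S,T)$, where $h$ is the binary entropy function. Choose $\eta$ so small that also $2h(82\eta)<\varepsilon$, and list all these possibilities. ∎

Once a sketch is fixed, we will store one factor completely, together with the part of the product that the other factor still has to supply. The next lemma shows that, for one of the two factors, this takes at most $m^2$ bits.

**Lemma 5.** *Let $U,V$ be relations on $[m]$, and let $D$ be the complement of $UV$. Let $a_i$ and $d_i$ be the sizes of row $i$ of $U$ and $D$, and let $b_j$ and $d'_j$ be the sizes of column $j$ of $V$ and $D$, all divided by $m$. Write $\mathbb E$ for the average over $[m]$. Then at least one of*
$$C_1=\mathbb E\,a_i+\mathbb E\min(b_j,d'_j),\qquad C_2=\mathbb E\,b_j+\mathbb E\min(a_i,d_i)$$
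*is at most $1$.*

*Proof.* If $(i,j)\in D$, then row $i$ of $U$ and column $j$ of $V$ are disjoint, so $a_i+b_j\le1$.

Let $\theta$ be the least number in $[0,1]$ with $\Pr_i[a_i>\theta]\le\theta$. It exists by right-continuity, and its minimality implies $\Pr_i[a_i\ge\theta]\ge\theta$. Put
$$\delta_U=\mathbb E\max(0,\theta-a_i),\qquad\delta_V=\mathbb E\max(0,1-\theta-b_j).$$
We have $\theta C_1+(1-\theta)C_2=\mathbb E\rho_i+\mathbb E\rho'_j$, where
$$\rho_i=\theta a_i+(1-\theta)\min(a_i,d_i),\qquad\rho'_j=(1-\theta)b_j+\theta\min(b_j,d'_j).$$

*Rows.* If $a_i\le\theta$, then $\rho_i\le a_i=\theta-(\theta-a_i)$. Now let $a_i>\theta$. Every $j$ with $(i,j)\in D$ satisfies $1-\theta-b_j\ge a_i-\theta$, so $\delta_V\ge d_i(a_i-\theta)$. The number $\lambda=1-\theta/a_i$ lies in $[0,1-\theta]$. Therefore
$$\rho_i\le(1-\lambda)a_i+\lambda d_i=\theta+\frac{d_i(a_i-\theta)}{a_i}\le\theta+\frac{\delta_V}{a_i}.$$
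The fraction of such rows is at most $\theta$, which is smaller than each of their values $a_i$. So the terms $\delta_V/a_i$ contribute at most $\delta_V$ to the average, and
$$\mathbb E\rho_i\le\theta-\delta_U+\delta_V .$$

*Columns.* If $b_j\le1-\theta$, then $\rho'_j\le b_j=(1-\theta)-(1-\theta-b_j)$. Now let $b_j>1-\theta$. Every $i$ with $(i,j)\in D$ satisfies $\theta-a_i\ge\theta-1+b_j>0$. Hence $d'_j\le\Pr_i[a_i<\theta]\le1-\theta$ and $\delta_U\ge d'_j(\theta-1+b_j)$. It follows that
$$\rho'_j\le(1-\theta)-(1-\theta)(1-b_j)+\theta d'_j\le(1-\theta)+d'_j(\theta-1+b_j)\le1-\theta+\delta_U .$$
Thus
$$\mathbb E\rho'_j\le1-\theta-\delta_V+\delta_U .$$

Adding the two bounds gives $\theta C_1+(1-\theta)C_2\le1$. ∎

**Lemma 6.** *For every $\varepsilon>0$, one can construct, given $m$, in time $O(2^{(1+\varepsilon)m^2})$ a set of Horn clauses with the following properties.*

1. *Besides auxiliary variables, it has variables $x_R,y_R,z_R$ for all relations $R$ on $[m]$. No $x_R$ or $y_R$ is a conclusion, and no $z_R$ is a premise.*
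2. *For all families $\mathcal A,\mathcal B$ of relations, $z_C$ is derivable from $\{x_A\mid A\in\mathcal A\}\cup\{y_B\mid B\in\mathcal B\}$ if and only if $C=AB$ for some $A\in\mathcal A$ and $B\in\mathcal B$.*

*Proof.* Apply Lemma 4 with $\varepsilon/2$. For the finitely many $m$ that it does not cover, use all clauses $x_A\wedge y_B\to z_{AB}$. Otherwise, treat each sketch $(U,V,S,T)$ of the family separately, with its own auxiliary variables. Let $D$ be the complement of $UV$. If $(A,B)$ fits the sketch, then
$$AB=AT\cup(SB\cap D).\tag{5}$$
The inclusion from right to left is clear. For the converse, let $(i,j)\in AB$ have the witness $k$. If $(i,j)\in UV$, then $(i,j)\in ST\subseteq AT$. Otherwise $(i,j)\in D$, and $(i,k)\notin U$ or $(k,j)\notin V$. Then $(i,k)\in S$ or $(k,j)\in T$, which proves (5).

Exchanging the two factors and transposing all relations preserves fitting and exchanges $C_1$ with $C_2$. By Lemma 5, it therefore suffices to treat the case $C_1\le1$; in the other case we use the mirrored clauses. Let
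$$\mathcal J=\{SB\cap D\mid T\subseteq B\subseteq V\cup T\}.$$
Column $j$ of $SB\cap D$ is determined by column $j$ of $B$, and it is a subset of column $j$ of $D$. So it takes at most $2^{m\min(b_j,d'_j)}$ values. Consequently there are at most $2^{C_1m^2}\le2^{m^2}$ pairs $(A,J)$ with $S\subseteq A\subseteq U\cup S$ and $J\in\mathcal J$. Introduce a variable $v_{A,J}$ for each of them.

For fixed $B$, the relations $A$ such that $(A,B)$ fits are closed under unions and under taking subsets that contain $S$. If there is any such relation, they thus form an interval $S\subseteq A\subseteq A_B$. One finds $A_B$ in polynomial time by testing each entry separately. We use the clauses
$$
\begin{aligned}
y_B&\to v_{A_B,\;SB\cap D}&&\text{whenever $A_B$ exists},\\
v_{A,J}&\to v_{A\setminus\{e\},\,J}&&\text{for }e\in A\setminus S,\\
x_A\wedge v_{A,J}&\to z_{AT\cup J}.
\end{aligned}
$$
The variable $v_{A,J}$ is derivable exactly if there is some $B\in\mathcal B$ such that $(A,B)$ fits and $J=SB\cap D$. By (5), these clauses derive exactly the products of the fitting pairs in $\mathcal A\times\mathcal B$. Every pair fits some sketch, so property 2 holds.

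The clauses for one sketch can be listed in time $2^{m^2}m^{O(1)}$, and there are at most $2^{\varepsilon m^2/2}$ sketches. ∎

*Proof of Theorem 2.* It suffices to decide whether some trace of a VPS $\mathcal S$ satisfies a formula $\varphi$. For model checking we negate the formula. For satisfiability we take a one-state system with all words as traces.

Replace $\varphi$ by the equivalent formula $\langle\mathfrak A_0\rangle\varphi$, where $\mathfrak A_0$ has no transitions and a single state $q_0$, which is initial and final and has the test $\varphi$. A word is then a model if and only if $q_0\in X_0$ in its canonical annotation. In the notation of Section 3, we have $m\le n+O(1)$.

Call balanced words of *kind* $0$. Concatenations of balanced words and returns are of kind $\mathsf r$. Concatenations of balanced words and calls are of kind $\mathsf c$. Each kind is closed under concatenation, and (1) applies to any two words of the same kind.

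The *fact* $F_\kappa(s,s',R,Y)$ states that some nonempty annotated word of kind $\kappa$ has summary $R$, is consistent with exit $Y$, and takes $\mathcal S$ from $(s,\bot)$ to the state $s'$. By (S1), (S2), (1) and induction on word length, the true facts form the least set closed under the following rules.

1. Let $(X,E,X')$ be a step for a letter $a$ of kind $\kappa$, and let $a$ take $\mathcal S$ from $(s,\bot)$ to $s'$. Then $F_\kappa(s,s',E,X')$.
2. Let $(X,E,X')$ be a step for $(c,R,Z,r)$. Let $\mathcal S$ have a $c$-transition from $s$ to $s_1$ and an $r$-transition from $s_2$ to $s'$ with the same stack symbol. If $F_0(s_1,s_2,R,Z)$, or if $s_1=s_2$ and $R=I$, then $F_\kappa(s,s',E,X')$ for every $\kappa$.
3. If $F_\kappa(s,s',A,Y')$ and $F_\kappa(s',s'',B,Y)$ with $BY=Y'$, then $F_\kappa(s,s'',AB,Y)$.

The first two rules give $2^{m^2+O(m)}L^{O(1)}$ Horn clauses. For the third, take one copy of the system of Lemma 6, with parameter $\varepsilon/2$, for each tuple $(\kappa,s,s',s'',Y',Y)$. Connect it to the facts by the clauses
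$$F_\kappa(s,s',A,Y')\to x_A,\qquad F_\kappa(s',s'',B,Y)\to y_B\ \ (\text{if }BY=Y'),\qquad z_C\to F_\kappa(s,s'',C,Y).$$
By Lemma 6, the copies derive exactly what the third rule derives. There are at most $3|\mathcal S|^34^m$ of them. Unit propagation computes the least model of a set of definite Horn clauses with linearly many operations [10]. Hence we obtain all true facts in time $2^{(1+\varepsilon/2)m^2+O(m)}L^{O(1)}$.

Write $(s,X)\to_\kappa(s',Y)$ if the two pairs are equal or if $F_\kappa(s,s',R,Y)$ holds for some $R$ with $RY=X$. Call $(s,Y)$ *$\kappa$-recurrent* if $F_\kappa(s,s,R,Y)$ holds for some $R$ with $RY=Y\subseteq R\{\top\}$. Let $s_I$ be the initial state of $\mathcal S$. We claim that some trace satisfies $\varphi$ if and only if there is a chain
$$(s_I,X)\to_{\mathsf r}(s_1,Y_1)\to_\kappa(s_2,Y_2)\tag{6}$$
in which $q_0\in X$, $\kappa\in\{\mathsf r,\mathsf c\}$, and $(s_2,Y_2)$ is $\kappa$-recurrent.

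Given (6), let the annotated words $u$ and $v$, possibly empty, witness the two arrows, and let $w$ witness recurrence. By (P2), concatenating them to $uvw^\omega$ creates no new matched pairs. So this word is consistent, and the runs of $\mathcal S$ concatenate. It is live, as the starts of the copies of $w$ show. By Lemma 1 its annotation is canonical, and $q_0\in X$ shows that the trace satisfies $\varphi$.

Conversely, take a satisfying trace with its canonical annotation and a run of $\mathcal S$. If there is an unmatched call, let $k_1$ be the position of the first one and let $\kappa=\mathsf c$. Otherwise let $k_1=0$ and $\kappa=\mathsf r$. Some pair of a state and a set occurs at infinitely many top-level positions. Choose two of these, $k_3>k_2\ge k_1$, so far apart that $X_{k_2}\subseteq R_{k_2,k_3}\{\top\}$. This is possible by Lemma 1. Cutting the word at $k_1$, $k_2$ and $k_3$ yields (6).

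After one pass over the facts, condition (6) can be tested in time $2^{O(m)}L^{O(1)}$. ∎

## 6 Lower Bounds

We now show that the exponents above cannot be lowered. The first result concerns the number of states.

**Theorem 3.** *Over a fixed alphabet of eight letters, for every $n\ge8$ there is a VLDL formula $\varphi$ of size $n$ such that every nondeterministic tree automaton for $\mathrm{st}(\mathcal L(\varphi))$ has at least $2^{(n-7)^2-1}$ states. This holds for Büchi, parity and Muller acceptance.*

The second result concerns time. The Strong Exponential Time Hypothesis (SETH) [12] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

**Theorem 4.** *Consider either VLDL model checking over the alphabet of Theorem 3, or VLDL satisfiability with the alphabet as part of the input.*

1. *Assuming SETH, there is no $\varepsilon>0$ for which the problem can be solved in time $2^{(1-\varepsilon)n^2}L^{O(1)}$.*
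2. *Unconditionally, there is a $\delta>0$ such that the problem cannot be solved in time $2^{\delta n^2}L^{O(1)}$.*

Both proofs use the summary of a guard as a memory of $m^2$ bits. In this section $m\ge1$ is a free parameter.

The alphabet has the calls $c_{\mathrm{add}},c_{\mathrm{chk}},c_{\mathrm{del}},c_1,c_2$, the return $r$, and the local actions $l,e$. A *cell* is an element of $\mathbb Z_m^2$. *Terms* are the words built from $e$ by the operations
$$\mathrm{op}_{(i,j)}(w)=l^{-i}c_{\mathrm{op}}\,l^{i}\,w\,l^{-j}r\,l^{j}\quad(\mathrm{op}\in\{\mathrm{add},\mathrm{chk},\mathrm{del}\}),\qquad\mathrm{fork}(w,w')=c_1wr\,c_2w'r,$$
where exponents are reduced modulo $m$ into $\{0,\dots,m-1\}$.

The guard $\mathfrak A_m$ has the states $\mathbb Z_m\cup\{z,f\}$, where $z$ is initial and $f$ is the only final state. All tests are $\mathtt{tt}=p\vee\neg p$. It has exactly the following transitions, where $q\in\mathbb Z_m$.

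- The state $z$ loops on every letter, pushing and popping the symbol $\circ$.
- The state $q$ moves to $q+1$ on $l$. It loops on $c_{\mathrm{add}}$ and $c_{\mathrm{chk}}$, pushing $\circ$, and on $r$, popping $\circ$.
- On $c_{\mathrm{add}}$, the state $0$ may push $[0]$ and move to $z$. On $r$, the state $z$ may pop $[0]$ and move to $0$.
- On $c_{\mathrm{chk}}$, the state $z$ may push $\mathsf k$ and move to $0$. On $r$, the state $0$ may pop $\mathsf k$ and move to $f$.
- The state $q$ loops on $c_{\mathrm{del}}$, pushing $\mathsf d$ if $q=0$ and $\circ$ otherwise. If $q\ne0$, it also loops on $r$, popping $\mathsf d$.

The guard $\mathfrak A'_m$ extends $\mathfrak A_m$ by a state $\bar q$ for every $q\in\mathbb Z_m$ and by the following transitions.

- On $c_1$, the state $q$ either loops and pushes $\mathsf b$, or moves to $z$ and pushes $[q]$.
- On $c_2$, the state $q$ loops and pushes $\circ$, while $\bar q$ moves to $z$ and pushes $[q]$.
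- On $r$, the state $q$ may pop $\mathsf b$ and move to $\bar q$, and $z$ may pop $[q]$ and move to $q$.

With $\mathtt{ff}=p\wedge\neg p$, let $\varphi_m=[\mathfrak A_m]\mathtt{ff}$ and $\varphi'_m=[\mathfrak A'_m]\mathtt{ff}$. Their sizes are $m+7$ and $2m+7$.

Assign a set of cells to each term by $R(e)=\emptyset$ and
$$
\begin{aligned}
R(\mathrm{add}_x(w))&=R(w)\cup\{x\},& R(\mathrm{chk}_x(w))&=R(w),\\
R(\mathrm{del}_x(w))&=R(w)\setminus\{x\},& R(\mathrm{fork}(w,w'))&=R(w)\cup R(w').
\end{aligned}
$$
A term is *safe* if it has no subterm $\mathrm{chk}_x(w)$ with $x\in R(w)$.

**Lemma 7.** *A term $w$ is safe if and only if $wr^\omega\models\varphi'_m$. If $w$ contains no fork, the same holds for $\varphi_m$.*

*Proof.* On a balanced word there is a run from $z$ to $z$. By induction, every run from $z$ on such a word ends in $z$ or in $f$, and $f$ has no outgoing transitions.

Next we show by induction on terms that a run on $w$ from a state $q\in\mathbb Z_m$ ends in $\mathbb Z_m$, and that it can end in $q'$ exactly if $(q,q')\in R(w)$. There is no such run on $e$. On $\mathrm{op}_{(i,j)}(w)$, a run that loops at the call enters $w$ in its original state. It ends in the state in which it leaves $w$. For $\mathrm{del}$, exactly the runs from $i$ to $j$ are blocked at the return. For $\mathrm{add}$, the detour through $z$ adds exactly the pair $(i,j)$. On a fork, a run traverses one argument and skips the other in state $z$, restoring its state from the stack.

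Finally, $z$ is reachable at every position of $w$, and $f$ is entered only by popping $\mathsf k$ in state $0$. A run that pushes $\mathsf k$ at a subterm $\mathrm{chk}_{(i,j)}(w')$ enters $w'$ in state $i$. It can pop $\mathsf k$ exactly if it leaves $w'$ in state $j$. So $f$ is reachable if and only if $w$ is not safe. ∎

*Proof of Theorem 3.* Let $m=n-7$. For each set $M$ of cells that contains $(0,0)$, obtain $w_M$ from $e$ by applying $\mathrm{add}_x$ for all $x\in M$. For two such sets $M$ and $M'$, obtain $\alpha_{M,M'}$ from $\mathrm{add}_{(0,0)}(w_M)=c_{\mathrm{add}}w_Mr$ by applying $\mathrm{chk}_x$ for all $x\notin M'$ in a fixed order and appending $r^\omega$. By Lemma 7, $\alpha_{M,M'}\models\varphi_m$ if and only if $M\subseteq M'$.

In $\mathrm{st}(\alpha_{M,M'})$, the right subtree of the displayed call is $\mathrm{st}(w_M)$. The rest of the tree depends only on $M'$. For each $M$, fix an accepting run on $\mathrm{st}(\alpha_{M,M})$, and let $s_M$ be its state at the root of that subtree. If $s_M=s_{M'}$, exchanging the two subruns gives accepting runs on $\mathrm{st}(\alpha_{M,M'})$ and $\mathrm{st}(\alpha_{M',M})$. Then $M=M'$. Hence there are at least $2^{m^2-1}$ states. ∎

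For the time bounds we let a system generate terms. A *term grammar* has a start nonterminal and rules of the forms $\mathsf N\to e$, $\mathsf N\to\mathrm{op}_x(\mathsf N')$ and $\mathsf N\to\mathrm{fork}(\mathsf N',\mathsf N'')$. Longer right-hand sides can be split using fresh nonterminals.

**Lemma 8.** *The question whether a term grammar $G$ generates a safe term reduces, in time polynomial in $|G|$ and $m$, to the complement of model checking over the eight-letter alphabet, and to satisfiability over $O(\log(m|G|))$ propositions. The resulting formulas have size $2m+O(\log(m|G|))$. If $G$ has no fork, they have size $m+O(\log(m|G|))$.*

*Proof.* We construct a VPS $\mathcal S$ that performs a leftmost derivation and outputs its letters. At each call it pushes the current rule and the position within that rule. Having completed a nonterminal, it guesses the top stack symbol, outputs the local actions that the guessed rule prescribes, and pops the guessed symbol on the following $r$. A wrong guess blocks, and after a correct guess it continues the rule. Alternatively, having completed a nonterminal, it may pop $\bot$ and then output $r$ forever.

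This system has polynomial size. A run that never pops $\bot$ cannot end in $r^\omega$. So the traces that end in $r^\omega$ are exactly the words $wr^\omega$ with $w$ generated by $G$.

Ending in $r^\omega$ is expressed by a formula $\chi=\langle\mathfrak B\rangle[\mathfrak B']\mathtt{ff}$ of constant size. Here $\mathfrak B$ accepts all finite words, and $\mathfrak B'$ accepts those that end in a letter other than $r$. Let $\psi=\varphi'_m\wedge\chi$, or $\psi=\varphi_m\wedge\chi$ if $G$ has no fork. By Lemma 7, $G$ generates a safe term if and only if $\mathit{traces}(\mathcal S)\not\subseteq\mathcal L(\neg\psi)$.

For satisfiability, take logarithmically many propositions and map the new letters onto the transitions of $\mathcal S$. Each letter is a call, return or local action according to the label of its transition. Let the guards of $\psi$ treat each letter like that label. Propositions occur in $\psi$ only within $\mathtt{tt}$ and $\mathtt{ff}$, so its size does not change.

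Add a conjunct $[\mathfrak C]\mathtt{ff}$. The guard $\mathfrak C$ performs the stack operations named by its input and accepts when it detects one of three errors:

- the first transition does not start in the initial state;
- a return names a symbol other than the top of the stack;
- the target of a transition and the source of the next one differ in a guessed bit of their binary names.

This takes $O(\log|\mathcal S|)$ states. The conjunction is satisfiable exactly if some trace of $\mathcal S$ satisfies $\psi$. ∎

*Proof of Theorem 4.* For the first claim, take a $k$-CNF with $N$ variables. Split the variables into $\lceil N/b\rceil$ groups of size at most $b=\lceil\log_2N\rceil$. Choose $\ell=b+O(\log b)$ with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge2^b$, and give each group its own $\ell$ cells. This is possible with $m^2=(1+o(1))N$. Encode the assignments of a group by distinct sets of $\lfloor\ell/2\rfloor$ of its cells.

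A grammar of polynomial size without forks builds a term from the outside in, as follows.

1. For each clause, it chooses a group and an assignment of that group which makes a literal of the clause true. It applies $\mathrm{chk}_x$ for all cells $x$ of the group outside the code of this assignment.
2. For each group, it chooses an assignment and applies $\mathrm{add}_x$ for all cells $x$ in its code.
3. It ends with $e$.

The term is safe exactly if every code chosen in the first phase contains the code chosen for the same group in the second phase. Codes have equal size, so containment means equality. Thus a safe term is generated if and only if the CNF is satisfiable.

Lemma 8 gives an instance with $n^2=(1+o(1))N$ and $L=N^{O(1)}$. An algorithm as in the first claim would therefore solve $k$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every $k$, contradicting SETH.

For the second claim, call a term $w$ *$F$-safe* if it is safe and $R(w)\cap F=\emptyset$. The definitions give the following.

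- The term $e$ is $F$-safe.
- $\mathrm{add}_x(w)$ is $F$-safe if and only if $x\notin F$ and $w$ is $F$-safe.
- $\mathrm{chk}_x(w)$ is $F$-safe if and only if $w$ is $(F\cup\{x\})$-safe.
- $\mathrm{del}_x(w)$ is $F$-safe if and only if $w$ is $(F\setminus\{x\})$-safe.
- A fork is $F$-safe if and only if both arguments are.

Turing machines simulate random access machines with polynomial overhead. By the time hierarchy theorem, some language is therefore decidable by a Turing machine in time $2^{O(N)}$, but by no random access machine in time $O(2^N)$. Since $\mathrm{DTIME}(2^{O(N)})=\mathrm{ASPACE}(O(N))$ [9], an alternating machine accepts this language on a single binary tape with $O(N)$ positions. We may assume that universal configurations have exactly two successors.

Identify the pairs $(h,a)$ of a tape position and a bit with distinct cells, so that $m=O(\sqrt N)$. Represent a tape content $\tau$ by $F_\tau=\{(h,a)\mid\tau(h)\ne a\}$. The grammar has a nonterminal $\mathsf N_{q,h}$ for each machine state $q$ and head position $h$. A move that writes $a'$ at $h$ and continues in state $q'$ at position $h'$ is represented by
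$$\mathrm{del}_{(h,a')}\bigl(\mathrm{chk}_{(h,1-a')}(\mathsf N_{q',h'})\bigr).$$

For accepting $q$, include the rule $\mathsf N_{q,h}\to e$. For existential $q$, include $\mathsf N_{q,h}\to\mathrm{add}_{(h,a)}(\mu)$ for each bit $a$ and each move $\mu$ available on reading $a$. For universal $q$, include $\mathsf N_{q,h}\to\mathrm{add}_{(h,a)}(\mathrm{fork}(\mu_1,\mu_2))$ for each bit $a$ and its two moves $\mu_1,\mu_2$.

By the equivalences above, $\mathrm{add}_{(h,a)}$ tests that $\tau(h)=a$, and the representation of a move updates $F_\tau$ correctly. Induction on derivations and on computation trees shows that $\mathsf N_{q,h}$ generates an $F_\tau$-safe term exactly if the configuration $(q,h,\tau)$ has a finite accepting computation tree. The start rule applies $\mathrm{chk}_x$, for all $x$ in the representation of the initial tape, to the nonterminal of the initial state and head position. So the grammar generates a safe term if and only if the machine accepts.

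Lemma 8 gives an instance with $L=N^{O(1)}$ and $n^2\le\lambda N$ for a constant $\lambda$. With $\delta=1/(2\lambda)$, an algorithm as in the second claim would decide the language in time $O(2^N)$, a contradiction. ∎

## 7 Conclusion

Over a fixed alphabet, VLDL formulas of size $n$ translate into unambiguous Büchi tree automata with $O(2^{n^2})$ states. Already over eight letters, the exponent is optimal up to $O(n)$. Satisfiability and model checking take time $2^{(1+\varepsilon)n^2}$ up to a polynomial factor, and under SETH the leading constant is optimal in the settings of Theorem 4.

Two questions remain. First, the regularity lemma makes the dependence on $\varepsilon$ in Theorem 2 enormous, so the algorithm is not a practical one. We do not know whether Lemma 6 holds with exponent $m^2+O(m^{2-\delta})$ for some $\delta>0$. Second, our lower bounds on the time for satisfiability use logarithmically many propositions, and we have not proved them for a fixed alphabet.
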